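# A short convergence proof for a corrected line search filter method for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nie, Lai, Zhu and Zhang proposed a line search filter method that divides a system of equations into an objective and constraints anew at every iteration. We show that their global convergence theorem is false as published: the method can cycle between two nonstationary points. We then give a short convergence proof for a corrected method, which divides the equations again before testing a trial point and follows the line search and restoration rules of Wächter and Biegler. Besides the original smoothness and boundedness assumptions, we assume positive semidefinite reduced Hessians and uniformly independent constraint gradients. Examples show that neither condition can be dropped. Every infinite run then has an accumulation point that is a KKT point of one of the constrained problems. This point solves the system if the gradients of all the equations are independent there.

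*Keywords:* Systems of nonlinear equations; Equality constraints; Filter method; Line search; Global convergence

## 1. Introduction

We consider the system
$$c_i(x)=0,\qquad i=1,\dots,m, \tag{1.1}$$
where $c_i:\mathbb R^n\to\mathbb R$. It is usually solved by Newton's method or by minimizing $\|c(x)\|^2$; see [2,3]. Norms are Euclidean throughout.

A third approach, due to Nie [4], splits the indices into sets $S_1$ and $S_2$ and treats the problem
$$\text{minimize }\sum_{i\in S_1}c_i(x)^2\quad\text{subject to}\quad c_j(x)=0,\ j\in S_2. \tag{1.2}$$
Nie, Lai, Zhu and Zhang [1] apply a line search filter method to (1.2), choosing a new partition at each iterate $x_k$. Their main result [1, Theorem 2] makes three assertions under Assumptions 1 and 2 below. The first is
$$\liminf_{k\to\infty}\big(\|c_{S_2^k}(x_k)\|+\|Z_k^Tg_k\|\big)=0, \tag{1.3}$$
where $Z_k^Tg_k$ is the reduced gradient of (1.2). The second is that some accumulation point solves (1.1) to within the tolerance or is a local minimizer of (1.2). The third is that a solution is obtained if the gradients of all the equations are independent at every iterate.

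All three assertions fail in Example 1 of Section 4. **The theorem therefore cannot be proved at its published strength.** We prove (1.3) and corrected forms of the other two assertions. Our result differs from the published statement as follows.

- A trial point is tested with its own partition. Where the rules in [1] are incomplete or ambiguous, we follow [7], on which that method is modelled.
- We add Assumption 3: the reduced Hessians are positive semidefinite and the constraint gradients are uniformly independent.
- The accumulation point is a KKT point, which need not be a minimizer. For the third assertion, independence is required at this point.

Filters were introduced by Fletcher and Leyffer [5]. The standard analysis for line search methods is that of Wächter and Biegler [7], which builds on [6] and is still followed in recent work [8]. It proves feasibility in three stages. It then proves stationarity separately for finitely and infinitely many filter updates, the second case by showing that no update occurs near a feasible nonstationary point. For (1.1), Jin and Wang [9,10] prove convergence of variants that change the partition only at selected iterations.

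Gonzaga, Karas and Vanti [11], and later Ribeiro, Karas and Gonzaga [12], take another route. They enlarge the filter only when the objective fails to decrease. They require the step to reduce the objective by an amount tied to a quantity called the *filter slack*, and verify this requirement separately for particular steps. We borrow the slack, and the idea of using its monotonicity, from them.

Our proof consists of two lemmas and a little linear algebra, and uses no earlier convergence result. Lemma 1 compresses the feasibility argument of [6,7] into one comparison of two iterates. Lemma 2 rests on the observation that, if convergence fails, the slack is eventually nondecreasing *even at iterations that enlarge the filter*. We thus need no case distinction on the number of updates, no proof that updates cease, and no separate analysis of the restoration phase.

Section 2 states the algorithm and Section 3 proves its convergence. Section 4 contains the counterexamples and some remarks.

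## 2. A corrected line search filter algorithm

Fix $n_0$ with $1\le n_0<m$. Let $f(x)$ be the sum of the $n_0$ largest of the numbers $c_i(x)^2$, and let $\theta(x)$ be the sum of the others. Then
$$f(x)+\theta(x)=\|c(x)\|^2,\qquad \theta(x)\le\|c_S(x)\|^2\quad\text{whenever }|S|=m-n_0. \tag{2.4}$$
As in [1], $S_1^k$ indexes the $n_0$ largest squares at $x_k$, with ties broken arbitrarily, and $S_2^k$ is its complement. Put
$$f_k=f(x_k),\qquad \theta_k=\theta(x_k)=\|c_{S_2^k}(x_k)\|^2,\qquad g_k=2\sum_{i\in S_1^k}c_i(x_k)\nabla c_i(x_k).$$
Let $A_k$ have the columns $\nabla c_j(x_k)$, $j\in S_2^k$, and let the columns of $Z_k$ be an orthonormal basis of the null space of $A_k^T$. Given a symmetric approximation $B_k$ to the Hessian of the Lagrangian, the direction $s_k$ solves
$$B_ks_k+A_k\lambda_k=-g_k,\qquad A_k^Ts_k=-c_{S_2^k}(x_k). \tag{2.5}$$
We write $u_k=g_k^Ts_k$.

Fix $\gamma_\theta,\gamma_m\in(0,1)$, $\delta>0$ and $\tau\in(0,\frac12)$. The filter $\mathcal F_k$ is a set of earlier iteration indices. A point $x^+$ *passes* the index $j$ if
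$$\theta(x^+)<(1-\gamma_\theta)\theta_j\quad\text{or}\quad f(x^+)<f_j-\gamma_m\theta_j. \tag{2.6}$$
For a trial point $x^+=x_k+\alpha s_k$, the switching condition and the Armijo condition are, respectively,
$$-\alpha^2u_k>\delta\theta_k, \tag{2.7}$$
$$f(x^+)\le f_k+\tau\alpha u_k. \tag{2.8}$$
The step size $\alpha$ is *acceptable* if $x^+$ passes every $j\in\mathcal F_k$ and one of the following holds:

- both (2.7) and (2.8) are satisfied (an *f-type* step);
- (2.7) fails and $x^+$ passes $k$.

The smallest permitted step size is $\alpha_k^{\min}=\min\{\gamma_\theta,\gamma_m\theta_k/(-u_k)\}$ if $u_k<0$, and $\alpha_k^{\min}=\gamma_\theta$ otherwise.

**Algorithm 1.**

*Step 0.* Choose $x_0$, $\epsilon\ge0$ and $0<\rho\le\rho'<1$. Set $k=0$ and $\mathcal F_0=\emptyset$.

*Step 1.* Stop if $\|c(x_k)\|\le\epsilon$. Otherwise form $S_1^k$, $S_2^k$ and $B_k$.

*Step 2.* Solve (2.5). If it has no solution, go to Step 6.

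*Step 3.* Stop if $\|s_k\|\le\epsilon$.

*Step 4.* Try step sizes starting from $1$, each between $\rho$ and $\rho'$ times its predecessor. If they fall below $\alpha_k^{\min}$ before one is acceptable, go to Step 6. Otherwise let $\alpha_k$ be the first acceptable one and set $x_{k+1}=x_k+\alpha_ks_k$. Set $\mathcal F_{k+1}=\mathcal F_k$ if the step is f-type, and $\mathcal F_{k+1}=\mathcal F_k\cup\{k\}$ if not.

*Step 5.* Increase $k$ by one and go to Step 1.

*Step 6 (restoration).* Set $\mathcal F_{k+1}=\mathcal F_k\cup\{k\}$. Find a point $x_{k+1}$ that reduces $\theta$ and passes every $j\in\mathcal F_{k+1}$, and go to Step 5. Stop if none is found.

The essential correction is the use of $f(x^+)$ and $\theta(x^+)$ in the tests. In [1], these are replaced by the sums of the $c_i(x^+)^2$ over the old sets $S_1^k$ and $S_2^k$.

The following conventions come from [7]: the margins $\gamma_\theta,\gamma_m$ are positive, the search backtracks, (2.8) is required whenever (2.7) holds, restoration enlarges the filter, and f-type steps must also pass the filter. The last rule is absent from Step 4 of [1], although Lemma 3 there checks it. Our test (2.6) describes the filter regions in Step 4 of [1]; the criterion printed as [1, (2.6)] has a different sign and margin. The further test [1, (2.9)] follows from (2.7) and (2.8).

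Two properties follow directly from the rules, the second because $\alpha_k\le1$.

**(P1)** The iterate $x_k$ passes every $j\in\mathcal F_k$.

**(P2)** If $k$ does not enter the filter, then $f_{k+1}\le f_k-\tau\delta\theta_k$.

## 3. Convergence of the algorithm

Throughout this section, Algorithm 1 is assumed to generate an infinite sequence. The first two assumptions are those of [1], with $X$ taken closed so that it contains the accumulation points.

**Assumption 1.** The iterates lie in a compact set $X$, the functions $c_i$ are twice continuously differentiable on an open set containing $X$, and $\{B_k\}$ is bounded.

**Assumption 2.** For every $k$, the columns of $A_k$ are independent and (2.5) has a solution $s_k$. The sequence $\{s_k\}$ is bounded.

**Lemma 1.** *Under Assumption 1, $\theta_k\to0$.*

**Proof.** Suppose that $\bar\theta=\limsup\theta_k$, which is finite, is positive. Choose $\eta$ with $(1-\gamma_\theta)\bar\theta<\eta<\bar\theta$, and then $K$ such that $(1-\gamma_\theta)\theta_j<\eta$ for all $j\ge K$.

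Infinitely many indices $k\ge K$ satisfy $\theta_k>\eta$. Let $k<l$ be two of them. Let $j$ be the first index in $[k,l)$ that enters the filter, or $j=l$ if there is none. If $j>k$, then (P2) gives $f_j\le f_k-\tau\delta\eta$. If $j<l$, then $\theta_l>(1-\gamma_\theta)\theta_j$, so (P1) gives $f_l<f_j-\gamma_m\theta_j$. Thus, whether $j=k$ or $j>k$,
$$f_l\le f_k-\eta\min\{\gamma_m,\tau\delta\}.$$
This cannot be repeated indefinitely, since $f\ge0$. □

**Lemma 2.** *Under Assumptions 1 and 2, $\limsup u_k\ge0$.*

**Proof.** Suppose that $u_k\le-\sigma<0$ for all large $k$. By (2.5), the derivatives of $c_{S_2^k}$ and $\|c\|^2$ at $x_k$ along $s_k$ are $-c_{S_2^k}(x_k)$ and $u_k-2\theta_k$. Hence (2.4) and Taylor's theorem give constants $L>0$ and $a\in(0,1)$ such that, for all $k$ and $x^+=x_k+\alpha s_k$ with $0<\alpha\le a$,
$$\sqrt{\theta(x^+)}\le(1-\alpha)\sqrt{\theta_k}+L\alpha^2,\qquad f(x^+)\le f_k+\theta_k+\alpha u_k+L\alpha^2. \tag{3.9}$$
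Decrease $a$ so that $La\le\sigma/4$. Define the slack
$$w_k=\min\{(1-\gamma_\theta)\theta_j:\ j\in\mathcal F_k,\ f_j-\gamma_m\theta_j\le f_k\},$$
with $\min\emptyset=\infty$. Any point with $f(x^+)\le f_k$ and $\theta(x^+)<w_k$ passes the whole filter, and $\theta_k<w_k$ by (P1).

Put $a_k=\min\{a,\sqrt{w_k}/L\}>0$. By Lemma 1, $\theta_k/a_k\le\max\{\theta_k/a,L\sqrt{\theta_k}\}\to0$. So there is $K$ such that, for $k\ge K$,
$$u_k\le-\sigma,\qquad \theta_k<\tfrac12\tau\sigma\rho a_k,\qquad \delta\theta_k<\sigma a^2. \tag{3.10}$$
For such $k$ we have three facts.

(a) If $\rho a_k\le\alpha\le a$, then $\theta_k+L\alpha^2\le\sigma\alpha/2\le-\alpha u_k/2$. So (3.9) gives (2.8).

(b) If $\alpha\ge\rho a_k$ and (2.8) holds, then $f(x^+)\le f_k-\tau\sigma\rho a_k<f_k-\gamma_m\theta_k$.

(c) If $\alpha\le a_k$, then $\sqrt{\theta(x^+)}\le(1-\alpha)\sqrt{\theta_k}+\alpha\sqrt{w_k}$, so $\theta(x^+)<w_k$. (This is trivial if $w_k=\infty$.)

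By (a)–(c), every $\alpha\in[\rho a_k,a_k]$ is acceptable. Backtracking cannot jump over this interval, and $\alpha_k^{\min}\le\theta_k/\sigma<\rho a_k$. Step 4 therefore accepts some $\alpha_k\ge\rho a_k$.

This step satisfies (2.8). For $\alpha_k\le a$ that is (a). For $\alpha_k>a$, (3.10) gives (2.7), so acceptance requires (2.8). By (b),
$$f_{k+1}\le f_k-\tau\sigma\rho a_k<f_k-\gamma_m\theta_k\qquad(k\ge K). \tag{3.11}$$

By (3.11), the index $k$ does not occur in the minimum defining $w_{k+1}$, even if it has entered the filter. Every older index that occurs there also occurs in $w_k$, since $f_{k+1}<f_k$. Thus $w_{k+1}\ge w_k$, and $a_k\ge a_K$ for all $k\ge K$. Now (3.11) gives $f_k\to-\infty$, contradicting $f\ge0$. □

It remains to relate $u_k$ to the reduced gradient. We use the following condition, which is weaker than the corresponding pair of hypotheses in [7] because it allows singular reduced Hessians.

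**Assumption 3.** (1) Each $H_k=Z_k^TB_kZ_k$ is positive semidefinite. (2) The smallest singular value of $A_k$ is at least a constant $\mu>0$.

**Theorem 1.** *Let Algorithm 1 generate an infinite sequence, and let Assumptions 1–3 hold. Then $c_{S_2^k}(x_k)\to0$ and*
$$\liminf_{k\to\infty}\big(\|c_{S_2^k}(x_k)\|+\|Z_k^Tg_k\|\big)=0.$$
*Some accumulation point $x^\star$ is a KKT point of (1.2) for a partition that is used infinitely often. If $\nabla c_1(x^\star),\dots,\nabla c_m(x^\star)$ are independent, then $x^\star$ solves (1.1).*

**Proof.** The first claim is Lemma 1. Write $s_k=r_k+Z_kv_k$ with $r_k$ in the range of $A_k$. Then $\{v_k\}$ is bounded, and (2.5) gives $\|r_k\|\le\sqrt{\theta_k}/\mu\to0$. Multiplying the first equation of (2.5) by $Z_k^T$, we obtain
$$Z_k^Tg_k=-H_kv_k+o(1),\qquad\text{and hence}\qquad u_k=-v_k^TH_kv_k+o(1).$$
By Lemma 2 and semidefiniteness, $v_k^TH_kv_k\to0$ along a subsequence. Since $\|H_kv_k\|^2\le\|H_k\|\,v_k^TH_kv_k$, we get $Z_k^Tg_k\to0$ along it. This proves (1.3).

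The vectors $\hat\lambda_k=-(A_k^TA_k)^{-1}A_k^Tg_k$ are bounded and satisfy $g_k+A_k\hat\lambda_k=Z_kZ_k^Tg_k$. Pass to a further subsequence on which the partition is a fixed $(S_1,S_2)$, $x_k\to x^\star$ and $\hat\lambda_k\to\lambda$. In the limit,
$$c_{S_2}(x^\star)=0,\qquad \sum_{i\in S_1}2c_i(x^\star)\nabla c_i(x^\star)+\sum_{j\in S_2}\lambda_j\nabla c_j(x^\star)=0.$$
These are the KKT conditions of (1.2). If the gradients are independent, all the coefficients vanish, so $c(x^\star)=0$. □

## 4. Counterexamples and concluding remarks

In the examples, $n_0=1$, $\epsilon=0$, $\gamma_\theta\le\frac12$ and $\delta\le1$. The coordinates of $x$ are called $t,y,z$. The first example refutes [1, Theorem 2], even with Assumption 3 added.

**Example 1** (testing with the old partition). Let $\varphi(t)=(1-t)^2(1+t)$ and
$$c_1=\varphi(t)+y,\qquad c_2=\varphi(1-t)+y,\qquad B_k=2I.$$
The system has the solution $(\frac12,-\frac38)$. At $P=(0,0)$ we have
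$$c=(1,0),\qquad \nabla c_1=(-1,1),\qquad \nabla c_2=(0,1).$$
So $S_1=\{1\}$, $\theta=0$, $g=(-2,2)$, $s=(1,0)$ and $u=-2$.

The full step leads to $Q=(1,0)$ and reduces the old objective $c_1^2$ from $1$ to $0\le1-2\tau$. It therefore satisfies all of [1, (2.6)–(2.9)] and is accepted there as an f-type step. The step size $1$ is both the first backtracking trial and an exact minimizer of $c_1^2$ along $s$.

The reflection $t\mapsto1-t$ exchanges $c_1$ with $c_2$ and $P$ with $Q$. Hence the next step returns to $P$, and the method of [1] cycles forever, without enlarging the filter or calling restoration. The same happens for any $\epsilon<1$.

Assumptions 1–3 hold, and the Jacobian is nonsingular at both points. Yet $\|c(x_k)\|=1$ and $\|Z_k^Tg_k\|=2$ for every $k$. The proof in [1] derives a fixed decrease of $\|c\|^2$ by assuming that the step sizes lie in a short interval, which the algorithm does not enforce. Algorithm 1 rejects the full step because $f(Q)=f(P)$.

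The next two examples show that neither part of Assumption 3 can be dropped from Theorem 1.

**Example 2** (negative curvature). Let $c=(t,\ y+y^2)$ and $x_0=(1,\frac1{10})$. Take $B_k=\operatorname{diag}(-2,1)$ when $t_k=1$, and $B_k=\operatorname{diag}(4,1)$ when $t_k=2$.

Full steps make $t_k$ alternate between $1$ and $2$, and give $y_{k+1}=y_k^2/(1+2y_k)>0$. Thus $0<\theta_{k+1}\le\theta_k^2<\theta_k/4$, so each new point passes all earlier indices. At $t_k=1$ we have $u_k=2$, so (2.7) fails. At $t_k=2$, condition (2.8) reads $1\le4-4\tau$ and holds. Every full step is therefore accepted. Only Assumption 3(1) is violated, and $\|Z_k^Tg_k\|\ge2$ for all $k$.

**Example 3** (loss of rank in the limit). Let
$$c=\big(1+z,\ y^2,\ y(7+t^2)\big),\qquad x_k=\big((-1)^k,\ 2^{-k}/10,\ 0\big),\qquad B_k=\begin{pmatrix}2&0&t_k\\0&1&0\\t_k&0&1\end{pmatrix}.$$
Here $S_1^k=\{1\}$, $g_k=(0,0,2)$, and the columns of $A_k$ span the $(t,y)$-plane. The solution of (2.5) is $s_k=(-2t_k,-y_k/2,0)=x_{k+1}-x_k$. Since $u_k=0$ and $\theta_{k+1}<\theta_k/4$, every full step is accepted. Only Assumption 3(2) is violated, and $\|Z_k^Tg_k\|=2$ for all $k$.

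The last two examples concern the form of the conclusion and the filter test on f-type steps.

**Example 4** (a limit that is not a minimizer). Let $c=(1+t^3,\ y)$, $x_0=(1,0)$ and $B_k=42I$. The second derivative of $(1+t^3)^2$ is at most $42$ on $[0,1]$, so every full step is f-type. We get $y_k=0$ and
$$t_{k+1}=t_k-t_k^2(1+t_k^3)/7\in(0,t_k),$$
whence $x_k\to0$. Assumptions 1–3 hold, and the gradients are independent at every iterate. The limit is a KKT point, but it is neither a solution of (1.1) nor a local minimizer of (1.2).

**Example 5** (f-type steps that bypass the filter). Let $n=1$, $c=(3+t,\ t^3-2t+2)$ and $B_k=1$. The direction is the Newton step for $c_2$, which has the familiar cycle $0,1,0,\dots$. At $t=0$ and $t=1$, the pair $(\theta,f)$ equals $(4,9)$ and $(1,16)$, respectively.

The step from $0$ has $u=6$ and passes every index recorded at $t=0$. The step from $1$ has $u=-8$ and satisfies (2.7) and (2.8). If f-type steps were exempt from the filter, the cycle would persist and (1.3) would fail, although Assumptions 1–3 hold.

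We close with two remarks.

First, the proof uses the sorting only through $f,\theta\ge0$, the identity in (2.4), and the bound $\theta\le\|c_{S_2^k}\|^2$ with equality at $x_k$. These also hold when $f$ and $\theta$ are defined by one fixed partition. Thus Theorem 1 remains true if trial points are tested with the old partition, as in [1], provided that the other rules of Algorithm 1 are kept and the partition is eventually constant.

Second, if the matrices $H_k$ are uniformly positive definite, the subsequence in the proof of Theorem 1 satisfies $v_k\to0$, and hence $s_k\to0$. Under this condition and Assumptions 1–3, Algorithm 1 cannot generate an infinite sequence when $\epsilon>0$.
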